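# Conduction Delays and Neural Structures: Sharp Size Exponents for Mutually Reinforced Assemblies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the field model of Gosselin and Lotz, external signals bind cells into assemblies through a plasticity rule whose delays are proportional to distance. We study how large such an assembly can be. We use the connectivity equations without noise or threshold, with equal presynaptic and postsynaptic trace parameters and with activities confined between two positive bounds. Every connection of the assembly is required to stay above its equilibrium value by a fixed fraction. In dimension $d=2$ or $3$, an assembly of diameter $L$ then has at most $L^{(d-1)/2+o(1)}$ cells, whatever the stimulus. An imposed synchronous activity approaches this exponent as the fraction tends to zero. On a line, the best reinforcement of $n$ cells is of order $1/\log n$. The size bound extends to every local rule with fading memory, for reinforcement beyond what two cells can reach without delay.

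## 1 Introduction

A group of cells can record a stimulus by strengthening its internal connections. In [1], Gosselin and Lotz describe this process with two fields, one for activities and one for connectivities. Oscillating sources create interference maxima, and the cells at these maxima form a bound state that can later be reactivated. Their argument is qualitative, and it does not quantify how many cells can be bound at once.

The question cannot be settled at the static level. When the presynaptic and postsynaptic traces have the same parameters, the static connectivities of [1] in the two directions between two cells have a constant sum. One direction gains exactly what the other loses. Reinforcing both requires a time-dependent activity and a conduction delay. Since the delays of the model are Euclidean distances, the size of an assembly becomes a problem of geometry.

We treat this problem for the noiseless equations with equal trace parameters. The activities are confined between two positive bounds and are otherwise arbitrary. Suppose that all connections in a set of diameter $L$ are to stay above equilibrium by a fixed fraction. Then the set has a bounded number of cells on a line, at most $L^{1/2+o(1)}$ cells in a plane, and at most $L^{1+o(1)}$ cells in space. Thin filaments, all of whose cells are driven by the same periodic activity, approach these exponents as the fraction tends to zero.

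We also find what it costs to fill a volume. For a cubic lattice with a fixed, sufficiently large spacing and $k$ cells per side, the best possible reinforcement is of order $1/\log k$.

Section 2 reviews earlier work. Part I states the results (Section 3) and translates the problem into correlation kernels (Section 4). Part II proves the upper bounds on a line (Section 5), in higher dimension (Section 6) and for general rules (Section 7). Part III constructs the matching assemblies (Sections 8 and 9). Section 10 concludes, and two appendices prove the main lemma.

## 2 Literature review

Three lines of research bear on this paper. The first is the series opened by [1]. Its sequels [2] derive effective actions for bound states and study their interactions. Section 16.4 of [1] suggests that a connectivity threshold may arrange engrams along lines. Our bound in space gives a count of the same order as a line, for a different reason.

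The second concerns timing-dependent plasticity with delays. Lubenov and Siapas [3] showed that axonal delays make synchronous firing decouple cells, and Knoblauch et al. [4] examined when synchrony couples them instead. Kerr et al. [5] showed that oscillatory input selects the connections whose delays match its frequency. This is the mechanism of Section 8. Madadi Asl, Valizadeh and Tass [6] studied when delays preserve bidirectional connections. These works analyse particular activities, whereas our upper bounds hold for all bounded activities.

The third, which is closest mathematically, is Erdős's problem on point sets whose distances stay away from the integers. In a disc of radius $L$, Sárközy [7] constructed $L^{1/2-\delta}$ such points and Konyagin [8] proved the bound $O(L^{1/2})$. In space, Goenka and Moore [9] constructed $L^{1-\delta}$ points and proved $O(L^{3/2})$. Our filaments are their constructions with different constants. We also borrow Konyagin's averaging over directions, and the polynomial of Appendix 2 plays the role of the trigonometric lemmas of [8, 9].

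If all activities had one fixed period, the distances in an assembly would avoid its multiples, and [8, 9] would give bounds depending on that period. An arbitrary stimulus can use different frequencies at different cells and spread them over many scales. Our main contribution is a bound that covers this case and has the sharp exponent in space. It does not improve [9] for Erdős's problem itself. On a line, we use the classical argument by Hilbert's inequality for triangular sign patterns [10].

# Part I: Connectivity dynamics and assemblies

We recall the equations, define the gain of a set of cells, and express it through the correlations of the activities.

## 3 The model and the results

### 3.1 Connectivity equations

Let $E$ be a finite set of cells at distinct points $Z_i\in\mathbb R^d$. Put $r_{ij}=|Z_i-Z_j|$ and take the conduction velocity equal to $1$. The activity at $Z_i$ is $y_i=\omega|\Psi|^2$, the firing rate times the density. In physical time, the drift terms of the connectivity action ([1], Section 5.3, with $h_C(\omega)=h_D(\omega)=\omega$) give

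$$
\begin{aligned}
\dot C_{ij}&=-C_{ij}/\tau_C+\alpha_C(1-C_{ij})\,y_j(t-r_{ij}),\\
\dot D_i&=-D_i/\tau_D+\alpha_D(1-D_i)\,y_i(t),\\
\dot{\hat T}_{ij}&=\rho\big[(h_{ij}-\hat T_{ij})C_{ij}\,y_i(t)-\hat T_{ij}D_i\,y_j(t-r_{ij})\big],\\
\dot T_{ij}&=-T_{ij}/\tau+\lambda\hat T_{ij}.
\end{aligned}\tag{1}
$$

Here $T_{ij}$ is the connectivity from $j$ to $i$, $C_{ij}$ and $D_i$ are the traces, $\rho$ is the learning rate, and $h_{ij}>0$ is a fixed attenuation. We omit the noise and the threshold of [1].

Fix $0<y_-<y_+$. An *activity* is any measurable function $y:\mathbb R\to[y_-,y_+]$. We always use the unique solution of (1) that is bounded on $\mathbb R$; it attracts the others. The upper bounds hold for all activities, whatever sources or feedback produce them. The constructions treat the activity as a control, imposed by an external current at each cell.

Except in Section 7, the traces are *balanced*: $\tau_C=\tau_D$ and $\alpha_C=\alpha_D$. We choose units in which these four numbers equal $1$. Then $D_i=x_i$ and $C_{ij}(t)=x_j(t-r_{ij})$, and with $w_{ij}=\hat T_{ij}/h_{ij}$ we have

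$$
\dot x_i=-x_i+(1-x_i)y_i,\qquad
\dot w_{ij}=\rho\Big[\tfrac12(P-Q)-\big(w_{ij}-\tfrac12\big)(P+Q)\Big],\tag{2}
$$

where $P=y_i(t)x_j(t-r_{ij})$ and $Q=x_i(t)y_j(t-r_{ij})$. Setting $\phi(y)=y/(1+y)$, we have $\phi(y_-)\le x_i\le1$ and $0\le w_{ij}\le1$.

### 3.2 Static background and gain

For constant activities, $x_i=\phi(y_i)$ and

$$
w_{ij}=\frac{1+y_i}{2+y_i+y_j},
$$

as in [1], Section 9.2. Thus $w_{ij}+w_{ji}=1$, and equal activities give $w_{ij}=1/2$. We define the *gain* of $E$ by

$$
g(E)=\sup_{\rho>0,\ (y_i)}\ \min_{i\ne j}\ \liminf_{t\to\infty}\Big(w_{ij}(t)-\tfrac12\Big)\ \ge0 .
$$

Let $N_d(L,\varepsilon)$ be the largest size of a set in $\mathbb R^d$ with diameter at most $L$ and gain at least $\varepsilon$.

### 3.3 Results

All constants may depend on $y_-$ and $y_+$.

**Theorem 1.** *Consider the balanced system (2), with $d\in\{2,3\}$ and $\gamma=(d-1)/2$.*

*(a) For all $\varepsilon,\delta>0$ there is $C$ such that $N_d(L,\varepsilon)\le CL^{\gamma+\delta}$ for all $L\ge1$.*

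*(b) For every $\delta>0$ there is $\varepsilon>0$ such that $N_d(L,\varepsilon)\ge L^{\gamma-\delta}$ for all large $L$.*

**Theorem 2.** *For the balanced system (2), there are $c,C,r_0>0$ with the following properties.*

*(a) If $E$ contains $n\ge2$ aligned cells, then $g(E)\le C/\log n$.*

*(b) If all distances in $E$ lie in $[r_0,L]$, then $g(E)\ge c/\log L$.*

Both lower bounds use a small learning rate and a single periodic activity shared by all cells. By Theorem 2, the block $r_0\{1,\dots,k\}^d$ has gain of order $1/\log k$. Also, for small $\varepsilon$, the largest aligned set of gain at least $\varepsilon$ has $e^{\Theta(1/\varepsilon)}$ cells.

## 4 Translation in terms of correlation kernels

### 4.1 Averaged drift

For activities with a common period, let a bar denote the mean over a period, and set

$$
f_{ij}(s)=\overline{y_i(t)x_j(t-s)}-\overline{x_i(t)y_j(t-s)}.\tag{3}
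$$

Let $g_0(E)$ be the supremum of $\min_{i\ne j}f_{ij}(r_{ij})$ over such activities and over all periods.

**Lemma 1.** $\;4y_-\phi(y_-)\,g(E)\le g_0(E)\le4y_+\,g(E)$.

*Proof.* Constant equal activities show that $g_0\ge0$. For all activities, $2y_-\phi(y_-)\le P+Q\le2y_+$.

Suppose that eventually $w_{ij}\ge\frac12+\varepsilon$ for all $i\ne j$, with $\varepsilon>0$. By (2), the mean of $P-Q$ on $[0,t_1]$ is at least $4y_-\phi(y_-)\varepsilon-o(1)$ as $t_1\to\infty$. Extend the activities periodically from $[0,t_1]$. On this interval the traces change by at most $e^{-t}$, so the means change by $o(1)$. This proves the first inequality.

For periodic activities, $w_{ij}$ is periodic and its oscillation is $O(\rho)$. Averaging (2) gives

$$
w_{ij}-\tfrac12=\frac{f_{ij}(r_{ij})}{2\,\overline{(P+Q)}}+O(\rho).
$$

Letting $\rho\to0$ proves the second inequality. ∎

### 4.2 Kernels

A *kernel* on $E$ is a family of functions

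$$
K_{ij}(s)=\langle a_i,U_sb_j\rangle,\qquad i,j\in E,\ s\in\mathbb R,
$$

where $U_s$ is a strongly continuous unitary group on a Hilbert space. The inner product is linear in its first argument. Let $\|K\|$ be the infimum of $\max_i\|a_i\|\max_j\|b_j\|$ over all representations; it bounds $|K_{ij}(s)|$.

The kernel is *positive* if one can take $b_i=a_i$. This refers to positive definiteness, and its values can have any sign. The transpose is $K^t_{ij}(s)=K_{ji}(-s)$. We call $K$ *symmetric* if $K^t=K$ and *antisymmetric* if $K^t=-K$.

Direct sums, tensor products and conjugate Hilbert spaces give the first two of the following facts.

**(K1)** Kernels form an algebra under pointwise operations, and the norm is subadditive and submultiplicative. Complex conjugation, transposition and translation in $s$ preserve kernels and their norms.

**(K2)** Nonnegative constants are positive kernels, and so are sums, products and conjugates of positive kernels. The real part of a positive kernel is symmetric and its imaginary part is antisymmetric.

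**(K3)** A real symmetric kernel of norm less than $B$ is a difference of two real positive kernels of norm at most $B$.

For (K3), take $\|a_i\|,\|b_j\|\le\sqrt B$. The hypotheses give also $K_{ij}(s)=\langle b_i,U_sa_j\rangle$. Hence $K$ is the difference of the positive kernels of $(a_i+b_i)/2$ and $(a_i-b_i)/2$, and we take real parts.

In our model, take $v_i=x_i+\mathrm iy_i$ in the space of periodic functions, with $U_sv(t)=v(t-s)$. Then (3) is the imaginary part of the positive kernel $\langle v_i,U_sv_j\rangle$. Since $|\dot x_i|\le1+y_+$, each $f_{ij}$ is Lipschitz with constant $2y_+(1+y_+)$.

Divide this kernel by $2(1+y_+)^2$ and apply Lemma 1. A set of positive gain then has the following property, with $\varepsilon$ a constant multiple of $g(E)$.

**Property $(A_\varepsilon)$.** There is a positive kernel $R$ on $E$, with $R_{ii}(0)\le1$, such that $f=\operatorname{Im}R$ is $1$-Lipschitz in $s$ and $f_{ij}(r_{ij})\ge\varepsilon$ for all $i\ne j$.

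# Part II: Limits valid for every stimulus

The upper bounds use only Property $(A_\varepsilon)$. This will allow us to extend them to other plasticity rules.

## 5 Aligned cells

**Proposition 1.** *If $n$ aligned cells satisfy $(A_\varepsilon)$, then $\varepsilon\sum_{k=2}^n1/k\le\pi/2$.*

*Proof.* Let the coordinates be $z_1<\dots<z_n$, write $R_{ij}(s)=\langle v_i,U_sv_j\rangle$, and put $u_i=U_{z_i}v_i$. For $i<j$ we have $\operatorname{Im}\langle u_i,u_j\rangle=f_{ij}(r_{ij})\ge\varepsilon$. Hilbert's inequality states that the matrix $(1/(j-i))$, with zero diagonal, has operator norm at most $\pi$. Applying it to each coordinate of the $u_i$ gives

$$
\pi n\ge\Big|\sum_{i\ne j}\frac{\langle u_i,u_j\rangle}{j-i}\Big|\ge2\varepsilon\sum_{i<j}\frac1{j-i}=2\varepsilon n\sum_{k=2}^n\frac1k .\qquad∎
$$

This proves Theorem 2(a).

## 6 Cells in the plane and in space

### 6.1 Principle

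Theorem 1(a) follows from the next statement.

**Proposition 2.** *Let $d\in\{2,3\}$ and $\varepsilon,\delta>0$. A set in $\mathbb R^d$ of diameter at most $L$, where $L\ge1$, that satisfies $(A_\varepsilon)$ has at most $C(\varepsilon,\delta)L^{\gamma+\delta}$ cells.*

We smooth $f$ in $s$ on larger and larger scales. In a set that is too large, we show that the distribution of distances is nearly invariant under translation at each scale. The smoothed $f$ then stays positive on almost all pairs. Beyond the diameter of the set, this contradicts antisymmetry.

Antisymmetry also gives

$$
2\varepsilon\le f_{ij}(r_{ij})+f_{ji}(r_{ij})=f_{ij}(r_{ij})-f_{ij}(-r_{ij})\le2r_{ij},\tag{4}
$$

so the cells are $\varepsilon$-separated. Note that $\varepsilon\le1$. If the proposition fails, then after renaming $\delta$ there is a sequence of sets satisfying $(A_\varepsilon)$ with $L\to\infty$ and $|E|\ge L^{\gamma+3\delta}$. In this section and in the appendices, limits and the word "bounded" refer to this sequence. Constants may depend on $\varepsilon$ and $\delta$.

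### 6.2 First step: a common spectral bound

Let $R^\ell$ be the convolution of $R$, in $s$, with the Gaussian of variance $\ell^2$, and let $f^\ell=\operatorname{Im}R^\ell$. By the spectral theorem, smoothing multiplies the frequency $\xi$ by $e^{-\ell^2\xi^2/2}$. Hence $R^\ell$ is positive, $\|R^\ell\|\le1$, and

$$
|f^\ell-f|\le\ell,\qquad|\partial_sf^\ell|\le1/\ell,\qquad\partial_\ell f^\ell=\ell\,\partial_s^2f^\ell.\tag{5}
$$

Write $R_{ij}(s)=\langle v_i,U_sv_j\rangle$ and let $\sigma_i$ be the spectral measure of $v_i$, of mass at most $1$. Put

$$
m_i(\ell)=3\int\frac{\ell|\xi|}{1+\ell^2\xi^2}\,d\sigma_i(\xi).
$$

Then $m_i\le3/2$ and $\int_0^\infty m_i\,d\ell/\ell\le3\pi/2<5$. For $k=1,2,3$ one has $|u|^ke^{-u^2/2}\le3|u|/(1+u^2)$. Placing a square root of the multiplier on each vector therefore gives $\|\ell^k\partial_s^kf^\ell\|\le\max_im_i(\ell)$.

We now make this maximum integrable by discarding cells. Cover $[\varepsilon/2,L^2]$ by the least number $J$ of consecutive intervals of the form $[\ell,b\ell]$. The constant $b$ is chosen so that $4^J\le L^\delta$ for large $L$.

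On each interval, $m_i$ varies by a factor at most $b$. So the sum of its $J$ suprema is at most $B=5b/\log b$. Replace each supremum by the next strictly larger multiple of $B/J$. This gives $J$ positive integers of sum at most $2J$, and there are $\binom{2J}{J}\le4^J$ such lists.

Keep only the cells that share the most frequent list. At least $L^{\gamma+2\delta}$ cells remain. The list defines a step function $m>0$ on $[\varepsilon/2,L^2]$ such that, on these cells,

$$
\|\ell^k\partial_s^kf^\ell\|\le\min\big(m(\ell),\tfrac32\big)\quad(k=1,2,3),\qquad\int m(\ell)\frac{d\ell}\ell\le10b.\tag{6}
$$

### 6.3 Second step: choice of a ball

Put $\alpha=\gamma+\delta$. Let $n_k$ be the largest number of remaining cells in a closed ball of radius $2^k$, for $0\le k\le\lceil\log_2L\rceil$. By separation, $n_0$ is bounded, and by covering, $n_{k+1}\le Cn_k$.

Thus $\log(n_k2^{-\alpha k})$ rises by a bounded amount at each step, and by at least $\delta\log L-O(1)$ in total. It exceeds all its earlier values at $c\log L$ indices or more. Call these indices records.

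Let $H=2^{\sqrt{\log L}}$. For the records with $2^k\ge H$, the intervals $[2^k/H,2^kH]$ lie in $[1,L^2]$, and each point belongs to $O(\sqrt{\log L})$ of them. By (6), one of these records gives a radius $r=2^k\ge H$ with

$$
\int_{r/H}^{rH}m(\ell)\frac{d\ell}\ell\to0.\tag{7}
$$

Keep only the $n=n_k$ cells of a fullest ball of radius $r$. Since $k$ is a record,

$$
r_{ij}\le2r,\qquad n\ge r^\alpha,\qquad\#\{j:r_{ij}\le s\}\le Cn(s/r)^\alpha\quad(s\ge\varepsilon).\tag{8}
$$

### 6.4 Third step: invariance of the distribution of distances

Give the ordered pair $i\ne j$ the probability $r_{ij}^{-\gamma}/W$, where $W=\sum_{i\ne j}r_{ij}^{-\gamma}$. We write $\mathbb P$ and $\mathbb E$ for this probability and its expectation. Inside these symbols, a kernel written without argument is evaluated at $s=r_{ij}$.

**Lemma 2.** *Fix $\eta\in(0,1]$. For each set of the sequence, choose a scale $\ell\in[\varepsilon/2,r/H]$ and a real kernel $K$, twice differentiable in $s$. Suppose that $\mathbb P(f^\ell\ge\eta)\to1$, and that $\|K\|$ and $\ell^2\sup|\partial_s^2K|$ are bounded. Then $\ell\,\mathbb E\,\partial_sK\to0$.*

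The proof is given in Appendices 1 and 2.

### 6.5 Fourth step: propagation through the scales

Cut $[\varepsilon/2,r/H]$ at points $\varepsilon/2=\ell_0\le\dots\le\ell_M=r/H$, so that each piece has $\int m\,d\ell/\ell\le\varepsilon/8$. By (6), $M$ can be taken constant. By (5) and (6),

$$
|\partial_\ell f^\ell|\le m(\ell)/\ell.\tag{9}
$$

We prove by induction on $q$ that

$$
\mathbb E\,(\varepsilon/2-f^{\ell_q})_+\to0.\tag{10}
$$

For $q=0$, the left side vanishes by (5). Assume (10) for some $q<M$. With probability tending to $1$ we have $f^{\ell_q}\ge3\varepsilon/8$, and then (9) gives $f^\ell\ge\varepsilon/4$ for all $\ell\in[\ell_q,\ell_{q+1}]$.

Let $\Phi$ be a fixed real polynomial, convex on $[-1,1]$, and put $K^\ell=\ell\,\Phi'(f^\ell)\,\partial_sf^\ell$. By (5),

$$
\ell\,\partial_\ell\Phi(f^\ell)=\ell\,\partial_sK^\ell-\ell^2\Phi''(f^\ell)(\partial_sf^\ell)^2\le\ell\,\partial_sK^\ell.\tag{11}
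$$

By (K1) and (6), both $\|K^\ell\|$ and $\ell^2\sup|\partial_s^2K^\ell|$ are at most $C_\Phi\,m(\ell)$. Lemma 2, applied to $K^\ell/m(\ell)$, gives $\ell\,\mathbb E\,\partial_sK^\ell=o(m(\ell))$. This is uniform on $[\ell_q,\ell_{q+1}]$, because the lemma allows any choice of $\ell$ for each set.

Integrating (11) against $d\ell/\ell$ and using (6), we obtain

$$
\mathbb E\,\Phi(f^{\ell_{q+1}})\le\mathbb E\,\Phi(f^{\ell_q})+o(1).
$$

The function $(\varepsilon/2-u)_+$ is the uniform limit on $[-1,1]$ of its Bernstein polynomials, which are convex. This proves (10) for $q+1$.

Taking $q=M$ gives $\mathbb Ef^{r/H}\ge\varepsilon/2-o(1)$. By (7) and (9), also $\mathbb Ef^{rH}\ge\varepsilon/2-o(1)$. On the other hand, antisymmetry, (5) and (8) give

$$
f^{rH}_{ij}(r_{ij})+f^{rH}_{ji}(r_{ij})\le\frac{2r_{ij}}{rH}\le\frac4H .
$$

Since $\mathbb P$ is symmetric in $i$ and $j$, we get $\mathbb Ef^{rH}\le2/H\to0$. This contradiction proves Proposition 2. ∎

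## 7 Generalization: local rules with fading memory

Let $\mathcal Y$ be the set of measurable histories $(-\infty,0]\to[y_-,y_+]$. It is compact for the weak-$*$ topology of $L^\infty$. Write $y^t=y(t+\cdot)\in\mathcal Y$.

A *local rule with fading memory* is a continuous function $\mathcal W:\mathcal Y^2\to\mathbb R$. It assigns to the connection from $j$ to $i$ the weight $\mathcal W(y_i^t,y_j^{t-r_{ij}})$. The best mean reciprocal weight of two cells without delay is

$$
w^*=\sup_{y_1,y_2}\ \limsup_{t_1\to\infty}\frac1{2t_1}\int_0^{t_1}\big[\mathcal W(y_1^t,y_2^t)+\mathcal W(y_2^t,y_1^t)\big]\,dt .
$$

**Theorem 3.** *Fix such a rule and $\varepsilon,\delta>0$. Let $E\subset\mathbb R^d$ have diameter at most $L$, where $L\ge1$. Suppose that some activities satisfy*

$$
\liminf_{t_1\to\infty}\frac1{t_1}\int_0^{t_1}\mathcal W(y_i^t,y_j^{t-r_{ij}})\,dt\ge w^*+\varepsilon\qquad\text{for all }i\ne j.
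$$

*Then $|E|\le C$ if $d=1$, and $|E|\le CL^{(d-1)/2+\delta}$ if $d=2,3$, where $C$ depends only on $\mathcal W,\varepsilon,\delta$.*

*Proof.* Apply the definition of $w^*$ to $y_i$ and $y_j(\cdot-r_{ij})$. It shows that the antisymmetric part $\frac12(\mathcal W(a,b)-\mathcal W(b,a))$ has lower mean at least $\varepsilon$ along each pair.

By the Stone–Weierstrass theorem, this part is within $\varepsilon/4$ of a finite sum

$$
\sum_k\big[A_k(a)B_k(b)-B_k(a)A_k(b)\big],
$$

where $A_k,B_k$ are real polynomials in functionals $a\mapsto\int\varphi a$, with $\varphi\in C_c^\infty(-\infty,0)$. These depend on a bounded stretch of the past. As in Lemma 1, we can therefore make the activities periodic while keeping the mean of the sum above $\varepsilon/2$.

The vector functions $v_i(t)=\big(B_k(y_i^t)+\mathrm iA_k(y_i^t)\big)_k$ are bounded and Lipschitz, with constants independent of the activities. The mean in question equals $\operatorname{Im}\langle v_i,U_{r_{ij}}v_j\rangle$. After normalization, $E$ satisfies $(A_{\varepsilon'})$ with $\varepsilon'=\varepsilon'(\mathcal W,\varepsilon)>0$. Propositions 1 and 2 conclude the proof. ∎

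The connectivity $T_{ij}/(\lambda\tau h_{ij})$ of (1) is such a rule for any positive parameters. Indeed, each equation has the form $\dot z=a-bz$, with $a,b$ bounded and $b$ bounded below by a positive constant. Its solution is

$$
z(t)=\int_{-\infty}^ta(u)\exp\Big(-\int_u^tb\Big)du .
$$

Weak-$*$ convergence of $a$ and $b$ gives locally uniform convergence of $z$, and we apply this to the four equations in turn.

With balanced traces and no delay, $w_{12}+w_{21}=1$, so $w^*=1/2$. Thus, for fixed $\rho$ and $\tau$, the bound of Theorem 1(a) holds even if reinforcement is required only on average over time.

# Part III: Stimuli that reach the limits

From now on all cells have the same periodic activity $y$, so that (3) is a single function $f(s)$. By Lemma 1, it suffices to bound $f$ from below on the distances of the set.

## 8 Filaments with a fixed gain

### 8.1 Positions of the cells

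We follow [7, 9]. Fix an integer $q\ge2$ and put $b=2q$. Number the vectors $u\in\{0,\dots,q-1\}^{d-1}$ by the integers $\iota(u)\in\{0,\dots,q^{d-1}-1\}$. To each sequence $u_0,\dots,u_{J-1}$ associate the point

$$
Z=\Big(A,\frac V{3q}\Big)\in\mathbb R\times\mathbb R^{d-1},\qquad A=\sum_k\iota(u_k)\,b^{2k},\quad V=\sum_ku_k\,b^k .
$$

Take two distinct sequences, and let $k$ be the last index at which they differ. The earlier digits contribute at most $b^{2k}/4$ to $A-A'$, and at most $b^k/2$ to each coordinate of $V-V'$. Hence

$$
\tfrac34b^{2k}\le|A-A'|\le q^2b^{2k},\qquad\tfrac14b^{2k}\le|V-V'|^2\le2q^2b^{2k}.
$$

With $a=|A-A'|$, a positive integer, the distance between the two points is $\sqrt{a^2+\zeta a}$ for some $\zeta\in[1/(36q^4),1/3]$. It exceeds $a$ by an amount between $\zeta/3$ and $\zeta/2$. So every distance has its fractional part in

$$
I_q=\big[1/(108q^4),\,1/6\big].
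$$

The set has diameter at most $b^{2J}$ and contains $q^{(d-1)J}=(b^{2J})^{\gamma\log q/\log b}$ cells.

### 8.2 The activity

We first find a sine polynomial with positive coefficients that is negative on $I_q$. For $0<\theta<1$ and $z=\theta e^{2\pi\mathrm is}$,

$$
\sum_{k\ge2}k\theta^k\sin2\pi ks=\operatorname{Im}\frac z{(1-z)^2}-\theta\sin2\pi s .
$$

As $\theta\to1$, the fraction tends uniformly on $I_q$ to the real number $-1/(4\sin^2\pi s)$. Fixing $\theta$ near $1$ and truncating, we obtain finitely many $\beta_k>0$ such that $\sum\beta_k\sin2\pi ks<0$ on $I_q$.

Let $y_0=(y_-+y_+)/2$, $\mu=1+y_0$ and $\xi_k=2\pi k$. For small $e>0$, take

$$
y(t)=y_0+e\sum_k\psi_k\cos\xi_kt,\qquad\psi_k^2=\beta_k\,\frac{\mu(\mu^2+\xi_k^2)}{\xi_k}.
$$

Expanding the first equation of (2) gives, uniformly in $t$,

$$
x(t)=\phi(y_0)+e\sum_k\psi_k\,\frac{\mu\cos\xi_kt+\xi_k\sin\xi_kt}{\mu(\mu^2+\xi_k^2)}+O(e^2).
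$$

Consequently, uniformly in $s$,

$$
f(s)=\overline{(y(t)-y_0)\big(x(t-s)-x(t+s)\big)}=-e^2\sum_k\beta_k\sin2\pi ks+O(e^3).
$$

For $e$ small enough, $y$ takes values in $[y_-,y_+]$ and $f$ has a positive lower bound on $I_q+\mathbb Z$. The gain of the filament is therefore at least some $\varepsilon(q)>0$, independent of $J$.

Given $\delta$, choose $q$ with $\gamma\log q/\log(2q)>\gamma-\delta$, and take the largest $J$ with $b^{2J}\le L$. This proves Theorem 1(b). ∎

## 9 Separated sets with a logarithmic gain

### 9.1 A cycle of three levels

This construction uses the saturation of the traces. Put $B(a,a')=a\phi(a')-\phi(a)a'$. For three distinct levels $a_1,a_2,a_3\in[y_-,y_+]$, let

$$
\Delta=B(a_2,a_1)+B(a_3,a_2)+B(a_1,a_3).
$$

Then $|\Delta|$ is twice the area of the triangle with vertices $(a_k,\phi(a_k))$. It is nonzero because $\phi$ is strictly concave. We order the levels so that $\Delta>0$.

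Let $y$ have period $p$ and take the values $a_1,a_2,a_3$ on successive thirds of the period. Then

$$
\overline{B(y(t),y(t-s))}=\Delta\,\Lambda(s/p),
$$

where $\Lambda$ is odd and $1$-periodic, equal to $u$ on $[0,\frac13]$ and to $1-2u$ on $[\frac13,\frac23]$.

At time $t'$ after the latest jump of $y$, we have $|x-\phi(y)|\le e^{-t'}$. The mean of $|x-\phi(y)|$ is thus at most $3/p$, and the drift of this activity satisfies

$$
f_p(s)\ge\Delta\,\Lambda(s/p)-6y_+/p.\tag{12}
$$

### 9.2 A sequence of periods

Let $I(v)=\int_0^v\Lambda(u)\,du/u$. Direct integration gives $I(v)=v$ for $v\le\frac13$, and $I(1)=\log\frac43>\frac14$. Since $\int_1^v\Lambda\ge0$ for all $v\ge1$, integration by parts gives $I(v)\ge I(1)$ for $v\ge1$.

Set $r_0=\max(8,96y_+/\Delta)$. For $r_0\le s\le L$,

$$
\int_{r_0}^{8L}\Big(\Delta\,\Lambda(s/p)-\frac{6y_+}p\Big)\frac{dp}p
\ge\Delta\Big(I\Big(\frac s{r_0}\Big)-I\Big(\frac s{8L}\Big)\Big)-\frac{6y_+}{r_0}\ge\frac\Delta{16}.
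$$

The total weight $\int dp/p$ is at most $\log L$. By (12) and a Riemann sum, some finite convex combination of the $f_p$ is at least $\Delta/(17\log L)$ on $[r_0,L]$.

Run the corresponding activities one after another, for times proportional to their weights, and repeat periodically. The effect of the junctions on (3) tends to zero as the total period grows. Hence $g_0(E)\ge\Delta/(17\log L)$, which proves Theorem 2(b). ∎

## 10 Conclusion

With balanced traces and activities between two positive bounds, no stimulus can reinforce all connections of a large, solid group of cells by a fixed fraction. The sharp exponent for the size of such an assembly is $(d-1)/2$, and a well-spaced solid block has a gain of inverse logarithmic order.

The requirement on all pairs is essential. By (12), the single period $p=3L$ already reinforces by a fixed amount all pairs whose distance is comparable to $L$, when $L$ is large. The obstruction lies in reinforcing near and distant pairs together.

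Two points remain open. The constant in Theorem 1(a) comes from an argument by contradiction and is not explicit. We also do not know whether the exponent $(d-1)/2$ is attained at one fixed gain, rather than approached as the gain tends to zero.

## Appendix 1 Positivity of the distribution of distances

We keep the setting of Section 6.4. For a function $\varphi$, write $\nabla\varphi(u)=2\varphi(u)-\varphi(u+1)-\varphi(u-1)$. Define

$$
\chi(u)=|u|^{\gamma-1}\mathbf 1_{u<0},\qquad\kappa=\nabla\chi .
$$

The function $\kappa$ is integrable and vanishes for $u>1$. For $d=3$ it also vanishes for $u<-1$. For $d=2$, strict convexity of $\chi$ makes $\kappa$ negative on $(-\infty,-1)$, and bounded away from zero on each bounded part of this half-line.

In both cases $\kappa_+$ is supported in $[-1,1]$. Moreover $|\hat\kappa(\xi)|=\Gamma(\gamma)(2-2\cos\xi)|\xi|^{-\gamma}$ for $\xi\ne0$, so $\hat\kappa$ vanishes only on $2\pi\mathbb Z$.

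**Lemma 3.** *Let $\ell$ be bounded below by a positive constant, with $\ell/r\to0$. For real positive kernels $K$ of bounded norm,*

$$
\mathbb E\int\kappa(u)\,K_{ij}(r_{ij}+\ell u)\,du\ge-o(1).
$$

*Proof.* Write $K_{ij}(s)=\langle a_i,U_sa_j\rangle$. The vectors $\tilde a_i=a_i-U_\ell a_i$ have the kernel $\tilde K(s)=2K(s)-K(s+\ell)-K(s-\ell)$. For each unit vector $e\in\mathbb R^d$,

$$
\sum_{i,j}\tilde K_{ij}\big(e\cdot(Z_j-Z_i)\big)=\Big\|\sum_iU_{e\cdot Z_i}\tilde a_i\Big\|^2\ge0.\tag{13}
$$

Average over $e$. For $i\ne j$, put $t=r_{ij}/\ell$. The variable $e\cdot(Z_j-Z_i)/\ell$ has a density $\nu_t$ on $(-t,t)$, equal to $1/(2t)$ if $d=3$ and to $1/(\pi\sqrt{t^2-u^2})$ if $d=2$. The term $(i,j)$ becomes $\int K_{ij}(\ell u)\,\nabla\nu_t(u)\,du$.

With $c_3=2$ and $c_2=\pi\sqrt2$, we claim that

$$
\mathcal E(t):=\big\|c_d\,t^\gamma\nabla\nu_t-\kappa(\cdot-t)-\kappa(-\cdot-t)\big\|_{L^1}\to0\qquad(t\to\infty).
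$$

For $d=3$, $\mathcal E$ is identically zero. For $d=2$, $t\ge2$ and $u\ge-t-1$,

$$
c_2\sqrt t\;\nu_t(t+u)=\chi(u)\big(1+u/(2t)\big)^{-1/2}.
$$

This function tends to $\chi(u)$, is at most $2\chi(u)$, and has second derivative $O(|u|^{-5/2})$ uniformly in $t$. By dominated convergence, the $L^1$ distance on $u\ge-t$ between its second difference and $\kappa$ tends to zero. The claim follows because $\nu_t$ is even and $\kappa$ is integrable. Since $\|\nabla\nu_t\|_1\le4$, the function $\mathcal E$ is also bounded on $(0,\infty)$.

Using $K_{ij}(-s)=K_{ji}(s)$, the average of (13) gives

$$
0\le O(n)+\frac{\ell^\gamma W}{c_d}\Big[2\,\mathbb E\int\kappa(u)K_{ij}(r_{ij}+\ell u)\,du+O\big(\mathbb E\,\mathcal E(r_{ij}/\ell)\big)\Big].
$$

By (8), $W\ge cn^2r^{-\gamma}\ge cnr^\delta$, so the term $O(n)$ is negligible. Put $s_*=\sqrt{\ell r}$. A dyadic decomposition, with (4) and (8), gives

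$$
\sum_{0<r_{ij}<s_*}r_{ij}^{-\gamma}\le Cn^2r^{-\gamma}(s_*/r)^\delta=o(W).
$$

Since $s_*/\ell\to\infty$, it follows that $\mathbb E\,\mathcal E(r_{ij}/\ell)\to0$. ∎

## Appendix 2 Proof of Lemma 2

Fix $a\in(0,\eta/2]$. For a family of functions $X_{ij}(s)$, put

$$
[X]=\mathbb E\int\kappa(u)\,X_{ij}(r_{ij}+a\ell u)\,du,
$$

and define $[X]_*$ in the same way with $|\kappa|$ in place of $\kappa$. Lemma 3, at the scale $a\ell$, gives $[X]\ge-o(1)$ for real positive kernels of bounded norm. We shall prove that $[X]\to0$ for all real kernels of bounded norm.

Call a pair *good* if $f^\ell_{ij}(r_{ij})\ge\eta$. Good pairs have probability tending to $1$. By (5), the function $u\mapsto f^\ell_{ij}(r_{ij}+a\ell u)$ is $a$-Lipschitz. For a good pair, it is therefore at least $\eta/2$ on $[-1,1]$.

### A2.1 A positive kernel that is small on the assembly

There is a polynomial $p$ with nonnegative coefficients such that

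$$
p(0)=1,\qquad|p(z)|\le\tfrac12\quad\text{for }|z|\le1,\ \operatorname{Im}z\ge\eta/6 .
$$

To see this, recall that for $0<\beta<1$ the Mittag-Leffler function $E_\beta(z)=\sum_kz^k/\Gamma(1+\beta k)$ is entire and satisfies $|E_\beta(z)|\le C/(1+|z|)$ for $\pi\beta\le|\arg z|\le\pi$ ([11], Theorem 1.6). Take $\pi\beta=\eta/6$, and truncate the series of $E_\beta(tz)$ for a large $t$.

Since $p$ is not constant, $p>1$ on $[\frac13,1]$. The positive kernel $S=(2+R^\ell)/3$ takes its values in the disc of centre $\frac23$ and radius $\frac13$. Hence there is a constant $\eta'\in(0,\eta/2)$ such that

$$
|p(S)|\le\tfrac12\ \text{ where }f^\ell\ge\eta/2,\qquad|p(S)|\ge1\ \text{ where }|f^\ell|\le\eta'.
$$

For a fixed integer $N$, let $G=|p(S)|^{2N}$. Its values are nonnegative. By (K2), both $G$ and $G-1$ are real positive kernels of bounded norm.

We use the identity $|\kappa|=2\kappa_+-\kappa$. For good pairs, $G\le4^{-N}$ on the support of $\kappa_+$, and we know that $[G]\ge-o(1)$. Therefore

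$$
\limsup\,[G]_*\le2\|\kappa\|_1\,4^{-N}.\tag{14}
$$

### A2.2 Symmetric kernels

Let $X$ be a real positive kernel of bounded norm. So is $(G-1)X$, and hence

$$
-o(1)\le[X]=[GX]-[(G-1)X]\le\|X\|\,[G]_*+o(1).
$$

Pass to the limit along the sequence, then let $N\to\infty$ in (14). This gives $[X]\to0$. By (K3), the same holds for every real symmetric kernel of bounded norm.

### A2.3 Antisymmetric kernels

We first show that

$$
\big[\mathbf 1_{\{f^\ell<\eta'/2\}}\big]_*\to0.\tag{15}
$$

For $d=3$ this is immediate, since $\kappa$ is supported in $[-1,1]$.

For $d=2$, fix $V>1$. Suppose that a good pair has $f^\ell_{ij}(r_{ij}+a\ell u)<\eta'/2$ for some $u\in[-V,1]$. This function of $u$ is $1$-Lipschitz and exceeds $\eta'$ on $[-1,1]$. It must therefore lie in $[0,\eta']$ on an interval of length $\eta'/2$ inside $[-V,-1)$.

On that interval, $G\ge1$ and $|\kappa|$ is bounded below in terms of $V$. Such pairs thus have probability at most $C_V[G]_*$, with $C_V$ independent of $N$. By (14), this probability tends to zero. The upper limit in (15) is then at most $\int_{u<-V}|\kappa|$, and we let $V\to\infty$.

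Now let $X$ be a real antisymmetric kernel of bounded norm. Given $\zeta>0$, choose an odd real polynomial $q$ with $|q|\le2$ on $[-1,1]$ and $|q-1|\le\zeta$ on $[\eta'/2,1]$. The kernel $q(f^\ell)X$ is symmetric and has bounded norm, so $[q(f^\ell)X]\to0$. By (15),

$$
\big|[X]-[q(f^\ell)X]\big|\le\zeta\,\|\kappa\|_1\|X\|+o(1).
$$

Hence $[X]\to0$. Splitting into symmetric and antisymmetric parts, we obtain $[X]\to0$ for all real kernels of bounded norm.

### A2.4 Translation invariance

Let $K$ be as in Lemma 2, and put $F(v)=\mathbb E\,K_{ij}(r_{ij}+\ell v)$. The functions $F$ and $F''$ are uniformly bounded. Every subsequence thus has a further subsequence along which $F$ converges in $C^1_{\rm loc}$ to a bounded function $F_\infty$.

Apply the preceding result to the translates $K(\cdot+\ell v)$. Dominated convergence gives

$$
\int\kappa(u)\,F_\infty(v+au)\,du=0\qquad\text{for all }v\in\mathbb R,\ a\in(0,\eta/2].
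$$

If $\varphi\in L^1$, $F_\infty\in L^\infty$ and $\varphi*F_\infty=0$, then the distribution $\hat F_\infty$ is supported in the zero set of $\hat\varphi$ ([12], Theorem 9.3). Here the support lies in $\bigcap_a(2\pi/a)\mathbb Z=\{0\}$. So $F_\infty$ is a bounded polynomial, that is, a constant.

It follows that $\ell\,\mathbb E\,\partial_sK=F'(0)\to0$. ∎
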